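# A Short Proof of the Connectedness of Efficient Bases in Multiobjective Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand and Malivert proved that the dual-efficient bases of a multiobjective linear program which can be reached from a given feasible basis by the lexicographical rule form a connected graph. This paper gives a short, self-contained proof. A potential is attached to a prescribed node, and one ratio test shows that every other node has a neighbor of smaller potential. Neither nondegeneracy nor boundedness is assumed. Together with the weighted-sum characterization of efficiency, the same device shows that the graph yields all efficient vertices and all efficient extreme rays.

**Key Words.** Multiobjective linear programming, efficient bases, connectedness, degeneracy, lexicographical rule.

## 1. Introduction

Simplex methods for multiobjective linear programming list the efficient vertices by exploring a graph of bases, so their validity depends on a connectedness theorem. Degeneracy makes this delicate: the graph of all dual-efficient bases, joined by positive pivots, can be disconnected (Example 2.1 in Ref. 1). Armand and Malivert showed that connectedness holds if one keeps only the bases produced by the lexicographical rule of Ref. 2. This is the main theorem of their paper (Theorem 2.2 in Ref. 1).

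Their proof has two levels. The bases of a single vertex are first linked by a parametric procedure, which needs its own termination argument. A segment of weights is then covered by intervals of optimality, and the resulting chains are pieced together. A connectedness property for the bases of a degenerate vertex also appears in Ref. 3. The shortest route previously known to us is to perturb the right-hand side and then use the classical argument for nondegenerate problems (Refs. 4–6). That argument has two phases: the parametric simplex method is followed from one weight to the other, and further pivots link the basis so obtained to the desired one. It thus rests on the finiteness of the parametric method in the presence of ties and on the connectedness of the optimal bases of a scalar program. The latter is already the one-objective case of the theorem.

The proof given here uses neither fact and examines only one pivot. We take the reduced costs of the target basis, increase the nonbasic ones slightly, and use the result as a potential. At any other node, some columns lower this potential. When the weight moves toward that of the target, one of these columns reaches reduced cost zero before any reduced cost becomes negative.

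The ingredients are classical. The ratio test on the weights is that of Gass and Saaty (Ref. 7). The principle that a weighted sum can be improved along efficient edges underlies the method of Zionts and Wallenius (Ref. 8); see Ref. 9 for a recent biobjective treatment. Directing all bases toward a root by means of an objective is the idea of reverse search (Ref. 10), applied to lexicographically positive bases in Ref. 11. Closest in spirit is the reverse search of Jones and Maciejowski on the critical regions of a parametric linear program (Ref. 12); see Ref. 13 for a perturbation making such regions nonoverlapping. In our setting, the weight regions of the nodes may overlap or have empty interior, and every node must still be reached. Our contribution is to combine these ideas so that degenerate vertices, changes of weight, and alternative optima are all handled by the same step.

Section 2 contains the definitions and the pivot formulas. The theorem is proved in Section 3. Section 4 recovers the companion statements of Ref. 1 on vertices and rays.

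## 2. Efficient Bases

We consider the problem

$$\text{(LVMP)}\qquad \max\{\bar CX : X\in S\},\qquad S=\{X\in\mathbb R^{n+m}:\bar AX=b,\ X\geqq0\},$$

where $\bar C$ has $k$ rows and $\bar A$ is an $m\times(n+m)$ matrix of rank $m$. This includes the form $\bar A=(A,I)$, $\bar C=(C,0)$ of Ref. 1. For vectors, $\geqq$ and $>$ are understood componentwise, and ${}^T\lambda$ is the transpose of $\lambda$. A row vector is lexicographically positive, written $z\succ0$, if it is nonzero and its first nonzero component is positive. For a matrix $M$, we write $M^B$ for the columns indexed by $B$ and $M_i$ for the $i$th row.

A *basis* is a set $B$ of $m$ indices such that $\bar A^B$ is nonsingular and $[\bar A^B]^{-1}b\geqq0$. It specifies the point $X(B)$ of $S$ which vanishes outside $B$. For $j\notin B$, the *edge vector* $D^j=D^j(B)$ is the solution of $\bar AD=0$ whose $j$th component is 1 and whose other components outside $B$ are 0. A solution of $\bar AH=0$ is determined by its rows outside $B$. Hence, for a vector or a matrix $H$,

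$$\bar AH=0\quad\Longrightarrow\quad H=\sum_{j\notin B}D^jH_j. \tag{1}$$

For $\lambda\in\mathbb R^k$, the row of *reduced costs* is

$$\Delta(B,\lambda)={}^T\lambda\,(\bar C^B[\bar A^B]^{-1}\bar A-\bar C).$$

It is the only row vector which vanishes on $B$ and differs from $-{}^T\lambda\bar C$ by a combination of the rows of $\bar A$. Therefore,

$$\Delta(B,\lambda)H=-{}^T\lambda\bar CH\ \text{ if }\bar AH=0,\qquad\text{and}\qquad \Delta_j(B,\lambda)=-{}^T\lambda\bar CD^j\ \text{ for } j\notin B. \tag{2}$$

The basis $B$ is *$\lambda$-dual efficient* if $\lambda>0$ and $\Delta(B,\lambda)\geqq0$. If in addition $\Delta_j(B,\lambda)=0$ for some $j\notin B$, the column $j$ is called *$\lambda$-degenerate*.

Fix any basis $B_0$. Let $Z(B)$ be the $(n+m)\times(m+1)$ matrix whose rows outside $B$ are zero and which satisfies

$$\bar AZ(B)=(b,\bar A^{B_0}).$$

Its first column is $X(B)$. We call $B$ *lex-positive* if $Z_i(B)\succ0$ for all $i\in B$. The basis $B_0$ is lex-positive, since its rows form the matrix $([\bar A^{B_0}]^{-1}b,\ I)$.

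Suppose that $B$ is lex-positive and that $D^j$ has a negative component. The *lexicographical pivot* on column $j$ produces $B'=(B\cup\{j\})\setminus\{r\}$, where $r$ attains

$$\theta=\operatorname{lexmin}\{Z_i(B)/(-D^j_i) : D^j_i<0\}.$$

We recall its standard properties, with their proof.

**Proposition 2.1.** The index $r$ is unique, $B'$ is a lex-positive basis, and

$$Z(B')=Z(B)+D^j\theta,\qquad\theta\succ0. \tag{3}$$

If the column $j$ is $\lambda$-degenerate, then $\Delta(B',\lambda)=\Delta(B,\lambda)$.

**Proof.** The rows $Z_i(B)$, $i\in B$, are linearly independent, because their last $m$ columns form $[\bar A^B]^{-1}\bar A^{B_0}$. So the ratios are distinct and $r$ is unique. Clearly $\theta\succ0$, and $\bar A^{B'}$ is nonsingular since $D^j_r\ne0$. The matrix $Z(B)+D^j\theta$ satisfies the conditions defining $Z(B')$, and its rows in $B'$ are $\succ0$ by the choice of $\theta$. Finally, if $\Delta_j(B,\lambda)=0$, then $\Delta(B,\lambda)$ vanishes on $B'$ and so equals $\Delta(B',\lambda)$. □

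A basis is *admissible* if it can be obtained from $B_0$ by a finite sequence of lexicographical pivots. Admissible bases are thus lex-positive. The graph $\mathscr L_{B_0}$ of Ref. 1 is defined as follows:

- its nodes are the admissible bases which are $\lambda$-dual efficient for some $\lambda$;
- a node $B$ is joined to $B'$ if $B'$ results from $B$ by a lexicographical pivot on a column which is $\lambda$-degenerate for some $\lambda$.

By Proposition 2.1, such a pivot always leads from a node to a node. We call it an *efficient pivot*.

## 3. Connectedness of the Graph

Let $v$ and $g$ be row vectors, and put $w=v+\delta g$. There are finitely many bases, hence finitely many edge vectors $D$. So, for $\delta>0$ small enough, $wD$ has the sign of $vD$ whenever $vD\neq0$. In other words, every edge vector satisfies

$$wD<0\ \Rightarrow\ vD\le0,\qquad\qquad wD\ge0\ \Rightarrow\ vD\ge0. \tag{4}$$

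**Theorem 3.1.** For every basis $B_0$, the graph $\mathscr L_{B_0}$ is connected. More precisely, any node can be led to any other by a finite sequence of efficient pivots.

**Proof.** Fix a node $B^*$ which is $\lambda^*$-dual efficient. Let $v=\Delta(B^*,\lambda^*)$, let $g$ be equal to 0 on $B^*$ and to 1 elsewhere, and choose $w=v+\delta g$ satisfying (4). Then $w$ is zero on $B^*$ and positive elsewhere. Consequently,

$$wZ(B^*)=0,\qquad wZ(B)\succ0\quad\text{for every node }B\ne B^*.$$

As the nodes are finite in number, it suffices to show that each node $B\neq B^*$ has an efficient pivot which lexicographically decreases $wZ$. Let $B$ be $\lambda$-dual efficient, and set

$$J=\{j\notin B: wD^j(B)<0\}.$$

Applying (1) to $H=Z(B^*)-Z(B)$, we get

$$0\succ-wZ(B)=\sum_{j\notin B}(wD^j)\,Z_j(B^*).$$

Every row $Z_j(B^*)$ is zero or $\succ0$, so $J$ is nonempty.

Now move a weight $\mu$ along the segment from $\lambda$ to $\lambda^*$. The reduced costs $\Delta_j(B,\mu)$, $j\notin B$, vary linearly and are nonnegative at the start. By (2), their final values are $vD^j$. By (4), these values are nonpositive for $j\in J$ and nonnegative for $j\notin J$. We may therefore stop at the first $\mu$ for which $\Delta_j(B,\mu)=0$ for some $j\in J$. At this point $\mu>0$ and $\Delta(B,\mu)\geqq0$, so the column $j$ is $\mu$-degenerate.

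Since $w\geqq0$ and $wD^j<0$, the vector $D^j$ has a negative component. Thus the pivot on column $j$ exists and is efficient. By (3), the new node $B'$ satisfies

$$wZ(B')=wZ(B)+(wD^j)\,\theta\prec wZ(B).\qquad\square$$

**Remark 3.1.** The first component $wX(B)$ of the potential never increases along the chain. It is nonnegative, and it vanishes exactly when $X(B)=X(B^*)$. Hence two nodes specifying the same vertex are linked by a chain which stays at that vertex. Proposition 2.3 of Ref. 1 is thus a consequence of the proof.

**Remark 3.2.** The proof remains valid, word for word, if "admissible" is replaced by "lex-positive" in the definition of the nodes. Taking $\bar C=0$ in that version shows that every lex-positive basis can be reached from $B_0$. The two definitions therefore give the same graph.

**Example 3.1.** Consider the problem

$$\max\begin{bmatrix}2x-2y+z\\-2x+2y+z\end{bmatrix},\qquad\text{s.t.}\quad x+z\le1,\quad y+z\le1,\quad x,y,z\ge0.$$

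The constraint set is a pyramid whose apex $(0,0,1)$ is degenerate. Number the variables $1,2,3$ and the slacks $4,5$, and let $B_0=\{4,5\}$. For $B^*=\{2,4\}$ and $\lambda^*=(1,3)$, we have $v=(4,0,0,0,4)$. The value $\delta=1$ satisfies (4) and gives $w=(5,0,1,0,5)$. Starting from $\{1,5\}$ with $\lambda=(3,1)$, the proof produces the following chain.

| Basis | Vertex | $wZ(B)$ | $J$ | $\mu$ | Entering column |
|---|---|---|---|---|---|
| $\{1,5\}$ | $(1,0,0)$ | $(10,5,5)$ | $\{2,3,4\}$ | $(3,1)$ | 3 |
| $\{1,3\}$ | $(0,0,1)$ | $(1,5,-4)$ | $\{4\}$ | $(2,2)$ | 4 |
| $\{3,4\}$ | $(0,0,1)$ | $(1,0,1)$ | $\{2\}$ | $(1,3)$ | 2 |
| $\{2,4\}$ | $(0,1,0)$ | $(0,0,0)$ | | | |

In the first step, the ratio test discards columns 2 and 4, which lead to nonefficient vertices. The second step changes the basis without leaving the apex. The third links two optimal solutions for $\lambda^*$, and its progress is due to the term $\delta g$ alone.

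## 4. Determination of Efficient Vertices and Rays

A point $X^*\in S$ is *efficient* if no $X\in S$ satisfies $\bar CX\geqq\bar CX^*$ and $\bar CX\ne\bar CX^*$. We shall use the following classical result (Refs. 14 and 15), which was not needed above: $X^*\in S$ is efficient if and only if, for some $\lambda>0$, it solves

$$(\mathrm{LP}(\lambda))\qquad\max\{{}^T\lambda\bar CX:X\in S\}.$$

By (1) and (2), a $\lambda$-dual efficient basis specifies a solution of $\mathrm{LP}(\lambda)$. Each node of $\mathscr L_{B_0}$ therefore gives an efficient vertex. The converse is contained in the next result.

**Proposition 4.1.** Let $\lambda>0$, and let $X^*$ be a vertex of $S$ solving $\mathrm{LP}(\lambda)$. Then $X^*$ is specified by an admissible $\lambda$-dual efficient basis.

**Proof.** Let $v=-{}^T\lambda\bar C$, let $g$ be the indicator of the zero components of $X^*$, and choose $w=v+\delta g$ satisfying (4). Take an admissible basis $B$ for which $wZ(B)$ is lexicographically smallest.

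We claim that $wD^j\ge0$ for every $j\notin B$. If $D^j$ has a negative component, this follows from (3) and the choice of $B$. If $D^j\geqq0$, then $gD^j\ge0$, and $vD^j\ge0$ because $\mathrm{LP}(\lambda)$ is bounded.

By (4) and (2), $B$ is $\lambda$-dual efficient. Applying (1) to $X^*-X(B)$ and using the optimality of $X^*$, we obtain

$$wX(B)\le wX^*=vX^*\le vX(B).$$

Hence $gX(B)\le0$, so $X(B)$ vanishes wherever $X^*$ does. Since $X^*$ is a vertex, $X(B)=X^*$. □

A vector $D^*$ is an *efficient extreme direction* if it spans an extreme ray of the cone $S_\infty=\{D:\bar AD=0,\ D\geqq0\}$ and if, for some vertex $X^*$, all the points $X^*+tD^*$, $t\geq 0$, are efficient.

**Proposition 4.2.** Every efficient extreme direction $D^*$ is a positive multiple of some $D^j(B)$, where $B$ is a node of $\mathscr L_{B_0}$ and the column $j$ is $\lambda$-degenerate for some $\lambda$.

**Proof.** Choose $\lambda>0$ such that $X^*+D^*$ solves $\mathrm{LP}(\lambda)$. This point is the midpoint of $X^*$ and $X^*+2D^*$, so ${}^T\lambda\bar CD^*=0$ and $X^*$ is also optimal. Proposition 4.1 provides an admissible basis whose reduced costs for $\lambda$ form a row $\Delta\geqq0$. By (2), $\Delta D^*=0$, so $\Delta_j=0$ whenever $D^*_j>0$.

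Let $v$ be the indicator of the zero components of $D^*$, let $g=(-1,\dots,-1)$, and choose $w=v+\delta g$ satisfying (4). Among the admissible bases with $\Delta(B,\lambda)=\Delta$, take one for which $wZ(B)$ is lexicographically smallest. Since $wD^*<0$, formula (1) gives an index $j\notin B$ with $D^*_j>0$ and $wD^j<0$. This column is $\lambda$-degenerate.

By Proposition 2.1, a pivot on column $j$ would preserve $\Delta$ and decrease $wZ$. So no such pivot exists, that is, $D^j\geqq0$. By (4), $vD^j\le0$, so $D^j$ vanishes wherever $D^*$ does. Then $D^*-\eta D^j\in S_\infty$ for small $\eta>0$, and the extremality of $D^*$ shows that it is a positive multiple of $D^j$. □

It follows from Theorem 3.1 and these two propositions that a search of $\mathscr L_{B_0}$, begun at any node and examining all the $\lambda$-degenerate columns, finds every efficient vertex and every efficient extreme direction. This is the property on which the first algorithm of Ref. 1 relies.

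## 5. Conclusions

The connectedness of $\mathscr L_{B_0}$ has been derived from one local fact: every node other than the target has an efficient pivot which lowers a fixed potential. The proof uses only the pivot formulas and a ratio test on one tableau. The set of weights enters only through its convexity, so Theorem 3.1 also holds when the positive weights are replaced by any convex subset of $\mathbb R^k$.
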